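# The Fundamental Limits of Imitation Learning Beyond the Demonstrated Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning (IL) is usually analyzed with demonstrations as long as the task. We study its statistical limits when the learner sees $N$ demonstrations of length $H$ from a stationary expert and is then deployed for $T\ge H$ steps. We make no mixing, coverage or observability assumption.

For a tabular MDP with $S$ states, let $K=\binom TS/\binom HS\approx (T/H)^S$. When the expert is deterministic and $T\ge 2H$, behavior cloning has expected suboptimality $\lesssim HK/(SN)$. For large $N$ this is optimal up to a universal constant, even among learners that know the transitions or query the expert. A stochastic expert costs one more factor of $T/H$, whatever the number of actions.

Our main result goes beyond the tabular setting. Any two processes whose Hankel ranks sum to $d$, such as hidden Markov models with $d$ states in total, satisfy
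$$\mathsf{TV}_T\le (Cd)^{2d}\,(T/H)^{d-1}\,\mathsf{TV}_H\qquad (T\ge H\ge d-1),$$
where $\mathsf{TV}_t$ is the total variation distance between their first $t$ symbols. The exponent and the threshold $d-1$ are both optimal. Consequently, log-loss behavior cloning extrapolates at a cost polynomial in $T/H$ in low-rank MDPs, and in partially observed environments with finite-memory experts. In both cases the degree of the polynomial is optimal up to a constant factor.

## 1 Introduction

Imitation learning is the problem of learning to act from demonstrations when the reward is not observed. Its theory centers on how error grows with the length of the task. Ross and Bagnell (2010) showed that a small per-step error can be amplified quadratically in the horizon. Rajaraman et al. (2020) made this a minimax statement: in a time-varying MDP with $S$ states, $N$ demonstrations of length $H$ give optimal expected suboptimality of order $SH^2/N$. Foster et al. (2024) showed that the dependence on $H$ is linear for stationary deterministic experts.

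These results take the task to be exactly as long as the demonstrations. In applications it is often longer. A robot is shown a minute of work and runs for an hour, or a sequence model is trained on short texts and generates long ones. The bounds above then give no guarantee, because the learner can reach situations that no demonstration had time to reach. We ask:

> **How far beyond its demonstrations can a learner be trusted?**

The environment and the expert must be time-invariant for this question to make sense. Write $J_T(\pi)$ for the expected total reward of $\pi$ over $T$ steps. The *suboptimality* of a learner $\hat\pi$ is $J_T(\pi^*)-J_T(\hat\pi)$. We use the three access models of Rajaraman et al. (2020), with training episodes of length $H$.

- **(a) No-interaction.** The learner receives $N$ independent expert episodes.
- **(b) Known-transition.** It also knows the dynamics.
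- **(c) Active.** It runs $N$ episodes itself and may query the expert along the way.

All our upper bounds hold in the no-interaction setting.

### 1.1 Main results

Let
$$K_j=\binom Tj\Big/\binom Hj,\qquad K=K_S,\qquad\text{so that}\qquad (T/H)^S\le K\le (eT/H)^S .$$
We begin with tabular MDPs, where each state turns out to contribute one factor of $T/H$.

**Theorem 1.1 (informal; formal versions: Theorems 4.2 and 6.1).** *Let the expert be deterministic, $H\ge S$ and $T\ge 2H$. For large $N$, the minimax expected suboptimality is $\asymp HK/(SN)$ in all three settings, and behavior cloning attains it.*

Doubling the horizon already requires exponentially many demonstrations in the worst case. On the other hand, for fixed $S$ the cost is polynomial in the ratio $T/H$, however slowly the MDP mixes.

When $T=H$, Rajaraman et al. (2020) found that stochastic experts are no harder to imitate than deterministic ones, up to a logarithm. Beyond the demonstrated horizon the two cases separate.

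**Theorem 1.2 (informal; formal versions: Theorems 4.3 and 6.2).** *For stochastic experts, the minimax expected suboptimality for large $N$ is $TK/N$, up to factors polynomial in $S$ and $\log N$. It does not depend on the number of actions.*

These proofs shorten a trajectory by deleting loops. That operation is unavailable when the state is hidden or the state space is large. Our main result shows that linear dimension can replace the number of states.

**Theorem 1.3 (informal; formal version: Theorem 5.1).** *If two processes have Hankel ranks summing to $d$, and $T\ge H\ge d-1$, then $\mathsf{TV}_T\le (Cd)^{2d}(T/H)^{d-1}\mathsf{TV}_H$. If $T\le H+H/(2d^2)$, the factor improves to $Cd^3$.*

The inequality does not refer to a learning algorithm. Any low-rank model that fits a low-rank source at length $H$ also fits it at length $T$, with a loss that depends only on $d$ and $T/H$. To our knowledge, it is the first such bound for hidden Markov models that involves no singular value, mixing time or alphabet size.

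**Theorem 1.4 (informal; formal versions: Theorems 5.2 and 6.3).** *Suppose the environment has $S\ge2$ hidden states and the expert is a stochastic controller with $M\ge2$ hidden memory states. The number of demonstrations needed for a small constant per-step suboptimality grows as $(T/H)^{\Theta(SM)}$. Log-loss behavior cloning attains this.*

| Setting | Quantity | Upper bound | Lower bound |
|---|---|---|---|
| Tabular, deterministic expert | Suboptimality, large $N$ | $\dfrac{HK}{SN}$ | $\dfrac{HK}{SN}$ |
| Tabular, stochastic expert | Suboptimality, large $N$ | $\dfrac{S^2TK\log N}{N}$ | $\dfrac{TK}{SN}$ |
| Rank-$d$ MDP | Sample size | $(T/H)^{d}$ | $(T/H)^{d-1}$ |
| Hidden state and memory | Sample size | $(T/H)^{4SM-2}$ | $(T/H)^{(M-1)\lfloor S/2\rfloor}$ |

*Table 1. Rates for $T\ge2H$. The first two rows omit universal constants. The last two omit factors independent of $T$ and $H$.*

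## 2 Related Work

**Imitation learning.** Horizon dependence has been studied with expert queries (Ross et al., 2011), with known or learned dynamics (Rajaraman et al., 2020, 2021; Xu et al., 2023), and with general policy classes (Foster et al., 2024). Recent work treats value-based and noisy-expert models (Viano et al., 2026; Sriraman et al., 2026). These works train and evaluate at the same horizon. We use the missing-mass argument and the expert table of Rajaraman et al. (2020), who credit the table to Billingsley (1961). We also use the trajectory-level likelihood analysis of Foster et al. (2024).

**Markov chains at different horizons.** Li et al. (2021) and Zhang et al. (2022) compare visitation probabilities across horizons in their work on horizon-free reinforcement learning. Lemma 4.1 is a comparison of this type with the exact constant. Its continuous-time counterpart is the steepest-increase property of phase-type densities, conjectured by O'Cinneide (1999) and proved by Yao (2002).

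**Hidden Markov models and length generalization.** Finite-state processes that agree *exactly* up to a length linear in their number of states agree at all lengths (Blackwell and Koopmans, 1957; Paz, 1971). Chen et al. (2025) study length generalization through exact identification of this kind. Theorem 5.1 is a stable version of the classical result. Spectral methods also extrapolate from short sequences, but their bounds depend on singular values of the model (Hsu et al., 2012).

**Exponential sums.** For one scalar sequence satisfying a linear recurrence, bounds of the form $(CT/H)^{d-1}$ go back to Turán (1984) and Nazarov (1993). They do not yield Theorem 5.1, because $t\mapsto\mathsf{TV}_t$ need not satisfy a linear recurrence. Our proof borrows two ideas. Shift invariance limits how much a function can concentrate, as in Borwein and Erdélyi (2006). A low-dimensional system cannot have a sharply concentrated lifetime, as Aldous and Shepp (1987) showed for Markov chains.

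## 3 Preliminaries

An MDP consists of a state space $\mathcal S$, an action space $\mathcal A$, an initial law $\rho$, a kernel $P(\cdot\mid s,a)$ and an unobserved reward $r(s,a)\in[0,1]$. None of these depends on time. All spaces are countable, and in the tabular setting $|\mathcal S|=S<\infty$.

The dataset $D$ contains $N$ independent trajectories $(s_1,a_1,\dots,s_H,a_H)$ of a stationary expert $\pi^*(\cdot\mid s)$. The learner may output a randomized, history-dependent policy. Its value is $J_T(\pi)=\mathbb E_\pi\sum_{t=1}^T r(s_t,a_t)$. Throughout, $T\ge H$, and $C$ denotes a universal constant that may change from line to line.

A *process* over a countable alphabet $\Sigma$ is a function $\mathbb P:\Sigma^*\to[0,1]$ with $\mathbb P(\emptyset)=1$ and $\sum_{a\in\Sigma}\mathbb P(wa)=\mathbb P(w)$ for every word $w$. For $g:\Sigma^*\to\mathbb R$ and a word $u$, put
$$g_u(w)=g(uw),\qquad |g|_t=\sum_{w\in\Sigma^t}|g(w)| .$$
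The *Hankel rank* of $\mathbb P$ is $\dim\operatorname{span}\{\mathbb P_u:u\in\Sigma^*\}$ (Carlyle and Paz, 1971). A hidden Markov model with $d$ states has rank at most $d$, since each $\mathbb P_u$ is a combination of the $d$ processes started from those states.

For two processes, write
$$\mathsf{TV}_t=\tfrac12|\mathbb P-\mathbb Q|_t,\qquad \mathsf{Hel}_t^2=\sum_{w\in\Sigma^t}\big(\sqrt{\mathbb P(w)}-\sqrt{\mathbb Q(w)}\big)^2 .$$
Cauchy–Schwarz gives $\mathsf{TV}_t\le\mathsf{Hel}_t$.

## 4 Tabular setting

Both tabular upper bounds rest on the following inequality.

**Lemma 4.1 (Loop deletion).** *Let $Q$ be a substochastic $k\times k$ matrix, and let $\alpha,\beta$ be nonnegative vectors. Put $m_t=\sum_{u=1}^t\alpha^\top Q^{u-1}\beta$. Then $m_T\le K_k\,m_H$ whenever $T\ge H\ge k$.*

*Proof sketch.* Mark one time on a path, and delete the loop from the first visit to the marked state up to the marked time. Loops of a given length have total weight at most one. This shows that $t(m_t-m_{t-1})\le k\,m_t$. See Appendix B.1. ∎

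A learner *carries out behavior cloning* if it plays the demonstrated action at every state that appears in $D$.

**Theorem 4.2.** *Let the expert be deterministic and $H\ge S$. Every learner that carries out behavior cloning satisfies:*

*(a) $J_T(\pi^*)-\mathbb E J_T(\hat\pi)\le H(S+K)/N$.*

*(b) If $T\ge2H$, then $J_T(\pi^*)-\mathbb E J_T(\hat\pi)\le 9HK/(SN)$.*

*Proof sketch.* The learner loses reward only after reaching an unseen state. A missing-mass bound controls the chance of this by time $H$, and Lemma 4.1 carries the bound to time $T$. For (b), we rank the states by how rarely they are visited. Only the rarest state can incur the full factor $K$, and the other contributions decay geometrically. ∎

**Remark 4.1.** If $H\ge2S$ and $T-H\le H\log S/(2S)$, then $K\le S$. In this range, extrapolation costs only a constant factor over the bound $SH/N$ at $T=H$.

**Remark 4.2.** The exponential cost arises because every demonstration starts from $\rho$. Suppose instead that $H$ divides $T$, and that each demonstration is a uniformly chosen length-$H$ block of an independent length-$T$ expert run. A state reached by time $T$ with probability $p$ then appears in a given demonstration with probability at least $pH/T$. Since $p\,(1-pH/T)^N\le T/(HN)$, behavior cloning loses at most $ST^2/(HN)$.

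### 4.1 Stochastic expert

For a stochastic expert, the learner uses each recorded action at most once.

> **Algorithm 1: Mimic-Table**
> 1. For each state $s$, list the actions played at $s$ in $D$, ordered by trajectory and then by time.
> 2. On the $j$-th visit to $s$, play the $j$-th action in its list.
> 3. If the list has run out, play arbitrarily.

**Theorem 4.3.** *Let $H\ge S$, $T\ge2H$ and $N\ge2$. For every stationary expert and every action space, Mimic-Table satisfies*
$$J_T(\pi^*)-\mathbb E J_T(\hat\pi)\le \frac{44\,S^2\,T K\log N}{N}.$$

*Proof sketch.* The learner can be coupled with the expert until some list runs out. Lemma 4.1 bounds the expected demand for each list by $K$ times the expected supply from one demonstration. ∎

## 5 Hidden-state setting

We now state the main result.

**Theorem 5.1 (Extrapolation inequality).** *Let $\mathbb P$ and $\mathbb Q$ be processes with $\operatorname{rank}\mathbb P+\operatorname{rank}\mathbb Q\le d$.*

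*(a) If $T\ge H\ge d-1$, then $\mathsf{TV}_T\le (Cd)^{2d}(T/H)^{d-1}\,\mathsf{TV}_H$.*

*(b) If $H\le T\le H+H/(2d^2)$, then $\mathsf{TV}_T\le Cd^3\,\mathsf{TV}_H$.*

*Proof sketch.* The function $g=\mathbb P-\mathbb Q$ lies in a shift-invariant space of dimension at most $d$. Regard $e^{-\theta t}|g|_t$, after normalization, as the law of a random length $L$. The proof has three steps.

1. If $L$ were sharply concentrated, the shifts of $g$ would have nearly disjoint supports. A space of dimension $d$ has room for only about $d$ of these. Hence $\operatorname{Var}L\gtrsim(\mathbb EL)^2/d^2$.
2. The variance is minus the derivative of the mean in $\theta$, and the mean is finite for every $\theta>0$. The resulting differential inequality forces $\mathbb EL\lesssim d^2/\theta$.
3. Given this bound, each further block of $H/d$ symbols reveals one more direction of the space, at a cost $\mathrm{poly}(d)\,T/H$. After $d$ blocks, every direction has been seen.

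Part (b) follows from (a) by a volume argument. ∎

**Remark 5.1 (Optimality).** Let $\mathbb Q$ emit only zeros. Let $\mathbb P$ move around a hidden cycle of length $d-1$, advancing with probability $\epsilon$ at each step and emitting a one on completing the cycle. The ranks sum to at most $d$, and $\mathsf{TV}_t=\Pr[\mathrm{Bin}(t,\epsilon)\ge d-1]$. As $\epsilon\to0$, the ratio $\mathsf{TV}_T/\mathsf{TV}_H$ tends to $K_{d-1}\ge(T/H)^{d-1}$. If $H<d-1\le T$, then $\mathsf{TV}_H=0<\mathsf{TV}_T$.

To apply Theorem 5.1, let $\mathbb P^\pi$ be the process of observation–action pairs under a policy $\pi$. We consider two models.

- **POMDPs with finite-memory policies.** The environment has $S$ hidden states and emits observations from them. A *controller* has $M$ hidden memory states. It draws its action and next memory state from a fixed kernel, given its current memory state and observation. The pair (state, memory) is a hidden Markov state, so $\operatorname{rank}\mathbb P^\pi\le SM$.
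- **Rank-$d$ MDPs.** The state is observed and may take infinitely many values, but the distributions $P(\cdot\mid s,a)$ span a space of dimension at most $d$. The learner does not know this space.

Given a finite policy class $\Pi\ni\pi^*$, *log-loss behavior cloning* returns a policy in $\Pi$ that maximizes the likelihood of the demonstrated actions given their histories.

**Theorem 5.2.** *Let $\varepsilon=\sqrt{2\log(|\Pi|/\delta)/N}$. With probability at least $1-\delta$, log-loss behavior cloning satisfies the following.*

*(a) If $\operatorname{rank}\mathbb P^\pi\le d$ for all $\pi\in\Pi$ and $H\ge 2d-1$, then*
$$|J_T(\pi^*)-J_T(\hat\pi)|\le T\,(Cd)^{4d}\,(T/H)^{2d-1}\,\varepsilon .$$

*(b) If the environment is a rank-$d$ MDP, $\Pi$ consists of stationary policies and $H\ge d+1$, then*
$$|J_T(\pi^*)-J_T(\hat\pi)|\le T\,(Cd)^{d+1}\,(T/H)^{d/2}\,\varepsilon .$$

*If the expert is deterministic, $\varepsilon$ may be replaced by $\varepsilon^2$ in (a), and the factor multiplying $T$ may be squared in (b).*

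## 6 Lower bounds

Our hard instances contain a slow counter that must advance $k$ times before the expert reveals its behavior. Finishing within a demonstration requires $k$ unusually quick advances, and each has probability of order $H/T$.

For $T\ge2H$, set $x=3H/(2T)$ and $\Gamma=1/(xe^{1-x})$. Then
$$\Gamma\ge\max\{1.03,\ T/(5H)\}.$$

**Theorem 6.1.** *Let $2\le S\le H$ and $T\ge2H$. In each of the three settings, every learner has an instance with two actions and an optimal deterministic expert on which its expected suboptimality is at least:*

*(a) $HK/(8eSN)$, if $N\ge(ST/H)^{S-1}$;*

*(b) $T/48$, if $N\le\Gamma^{S-1}/2$;*

*(c) $\min\{T/48,\ e^{-3S}HK/(8SN)\}$, for every $N$.*

These instances involve only two candidate experts and have rank at most $S$. Part (b) therefore also gives the third row of Table 1.

**Theorem 6.2.** *Let $2\le S\le H$ and $T\ge2H$, and let $N$ be sufficiently large in terms of $S,H,T$. In the no-interaction and known-transition settings, every learner has an instance with two actions and a possibly stochastic expert on which its expected suboptimality is at least $TK/(500SN)$.*

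**Theorem 6.3.** *Let $S,M\ge2$, $k=(M-1)\lfloor S/2\rfloor<H$ and $T\ge2H$. There are known POMDP dynamics with at most $S$ hidden states, and two deterministic controllers with $M$ memory states, such that the following holds. If $N\le\Gamma^k/24$, every learner has expected suboptimality at least $T/48$ for one of these experts and some reward.*

**Remark 6.1.** Some lower bound on $H$ is necessary. If $H<S$ and $T\ge2S$, run the instance of Theorem 6.1 with a deterministic counter. No training episode reaches the last state, so the suboptimality is at least $T/4$ for every $N$.

## 7 Conclusion

Beyond the demonstrated horizon, the error of imitation grows polynomially in $T/H$, with degree set by the dimension of the system. We determined the rate for deterministic tabular experts, and showed that the same law holds with hidden states and general policy classes.

Three gaps remain. We do not know whether $(Cd)^{2d}$ in Theorem 5.1 can be replaced by $C^d$. Our bounds for stochastic tabular experts differ by a factor $S^3\log N$. For controllers, the degree is determined only up to a constant factor.

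## References

- D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.
- P. Billingsley. Statistical methods in Markov chains. *Ann. Math. Statist.*, 1961.
- D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 1957.
- P. Borwein and T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. AMS*, 2006.
- J. Carlyle and A. Paz. Realizations by stochastic finite automata. *JCSS*, 1971.
- T. Chen, T. Ma and Z. Li. Non-asymptotic length generalization. *ICML*, 2025.
- D. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
- D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.
- R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.
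- Y. Li, R. Wang and L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
- F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.
- C. O'Cinneide. Phase-type distributions: open problems and a few properties. *Stochastic Models*, 1999.
- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
- N. Rajaraman, L. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. arXiv:2009.05990, 2020.
- N. Rajaraman, Y. Han, L. Yang, K. Ramchandran and J. Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.
- S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
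- V. Sriraman, P. Liu, D. Hsu and A. Block. Behavior cloning is not all you need: the optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.
- P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.
- L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila and D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
- T. Xu, Z. Li, Y. Yu and Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. arXiv:2306.06563, 2023.
- R. Yao. A proof of the steepest increase conjecture of a phase-type density. *Stochastic Models*, 2002.
- Z. Zhang, X. Ji and S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *COLT*, 2022.

## Appendix A

This appendix proves the theorems. Lemmas 4.1, A.2 and A.3 are proved in Appendix B.

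### A.1 Tabular setting under a deterministic expert (Theorem 4.2)

For a nonempty set $A\subseteq\mathcal S$, let $F_A(t)$ be the probability that the expert visits $A$ by time $t$. Put $k=S-|A|\le H-1$.

Apply Lemma 4.1 to the expert's chain restricted to $A^c$. Take $\alpha=\rho|_{A^c}$, and let $\beta$ be the one-step probability of entering $A$. Then $F_A(t)=\rho(A)+m_{t-1}$, so for $t\ge H$,
$$F_A(t)\le F_A(H)\binom{t-1}k\Big/\binom{H-1}k .$$
This also holds trivially when $k=0$. Summing over $t$ gives
$$\sum_{t=1}^TF_A(t)\le\Lambda_kF_A(H),\qquad 
\Lambda_k:=H+\sum_{t=H+1}^T\frac{\binom{t-1}k}{\binom{H-1}k}=H+\frac{H(K_{k+1}-1)}{k+1}. \tag{1}$$
The first expression for $\Lambda_k$ shows that it is nondecreasing in $k$.

Now let $A$ be the set of states absent from $D$. The learner and the expert can be coupled until they enter $A$. Hence the suboptimality is at most $\sum_{t\le T}F_A(t)$, and it is zero if $A$ is empty. Put $h_s=F_{\{s\}}(H)$. Then $\Pr[s\in A]=(1-h_s)^N$, and $h_s(1-h_s)^N\le1/(eN)$.

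**Part (a).** We have $F_A(H)\le\sum_{s\in A}h_s$. By (1), the expected suboptimality is at most $\Lambda_{S-1}S/(eN)\le H(S+K)/N$.

**Part (b).** Label the states so that $h_1\le\dots\le h_S$. If $i$ is the largest label in $A$, then $A\subseteq\{1,\dots,i\}$. Applying (1) to this larger set bounds the suboptimality by $\Lambda_{S-i}\,i\,h_i$. The expected suboptimality is therefore at most
$$\frac1{eN}\sum_{i=1}^S i\,\Lambda_{S-i}.$$

Let $j=S-i+1$. Since $K_{l+1}/K_l=(T-l)/(H-l)\ge2$, we have $j\le K_j\le2^{1-i}K$. Also $ij\ge S$. Thus
$$\Lambda_{S-i}\le \frac{2HK_j}{j}\le \frac{2HK}{S}\,i\,2^{1-i}.$$
Finally, $\sum_{i\ge1}i^22^{1-i}=12$ and $24/e<9$. ∎

### A.2 Tabular setting under a stochastic expert (Theorem 4.3)

For each state $s$, draw an infinite i.i.d. list of actions from $\pi^*(\cdot\mid s)$. Generate $D$ by taking the next unused entry at every visit. This gives $D$ the correct law. Let $n_s$ be the number of entries used at $s$.

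Generate one more trajectory, of length $T$, by reading the same lists from the beginning. Use fresh randomness for its initial state and transitions. Marginally, it is an expert trajectory. Let $Z_s$ be its number of visits to $s$. Mimic-Table, run with the same fresh randomness, produces this very trajectory unless $Z_s>n_s$ for some $s$. Hence
$$J_T(\pi^*)-\mathbb EJ_T(\hat\pi)\le T\sum_s\Pr[Z_s>n_s]. \tag{2}$$
The variables $Z_s$ and $n_s$ may be dependent, so we use only their marginal laws.

Fix $s$, and let $Q$ be the expert's state transition matrix. Let $\mu(t)$ be the expected number of visits to $s$ in $t$ steps, and put $G(t)=\sum_{b<t}Q^b(s,s)$. Abbreviate $\mu=\mu(H)$ and $G=G(H)$. Lemma 4.1 gives
$$\mu(t)\le\mu\binom tS\Big/\binom HS\qquad(t\ge H). \tag{3}$$

**Case 1: $N\mu\ge16G\log N$.** The number $Y$ of visits to $s$ in one demonstration satisfies $\mathbb EY^2\le2\mu G$, by the Markov property. Since $Y\ge0$, we have $\mathbb Ee^{-\lambda Y}\le\exp(-\lambda\mu+\lambda^2\mathbb EY^2/2)$ for $\lambda\ge0$. Optimizing over $\lambda$ gives
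$$\Pr[n_s\le N\mu/2]\le e^{-N\mu/(16G)}\le 1/N.$$
Markov's inequality and (3) give $\Pr[Z_s>N\mu/2]\le2K/N$. So $\Pr[Z_s>n_s]\le3K/N$.

**Case 2: $N\mu<16G\log N$.** Let $h=\lceil H/S\rceil$. By the strong Markov property, any $h$ consecutive steps contain at most $G(h)$ visits in expectation. Hence $G\le S\,G(h)$. The same property gives
$$\mu(T+h-1)\ge\Pr[Z_s\ge1]\,G(h).$$
Since $h-1\le H/S$ and $T-S+1\ge H$,
$$\binom{T+h-1}S\Big/\binom TS\le\Big(1+\frac{h-1}{T-S+1}\Big)^S\le e .$$
Combining these facts with (3),
$$\Pr[Z_s>n_s]\le\Pr[Z_s\ge1]\le \frac{eSK\mu}{G}\le\frac{16e\,SK\log N}{N}.$$

In both cases the probability is at most $44SK\log N/N$. Substituting into (2) completes the proof. ∎

### A.3 The extrapolation inequality (Theorem 5.1)

We prove a slightly more general statement.

**Proposition A.1.** *Let $\mathcal V$ be a space of real functions on $\Sigma^*$ with $\dim\mathcal V\le d$. Suppose that $\mathcal V$ is closed under every shift $g\mapsto g_u$, and that $\sup_t|g|_t<\infty$ for every $g\in\mathcal V$. If $g\in\mathcal V$ and $|g|_t$ is nondecreasing in $t$, then*
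$$|g|_T\le(Cd)^{2d}(T/H)^{d-1}|g|_H\qquad\text{for } T\ge H\ge\max\{1,d-1\}.$$

The bound increases with $d$, so we may assume $\dim\mathcal V=d$. For $\theta>0$ and a set $I$ of nonnegative integers, define a seminorm and a norm on $\mathcal V$ by
$$p_I(g)=\sum_{t\in I}e^{-\theta t}|g|_t,\qquad \|g\|=\sum_{t\ge0}e^{-\theta t}|g|_t .$$
Let $\omega(I)=\max_{\|g\|=1}p_I(g)$. Splitting each word after its first $n$ symbols gives
$$p_{I+n}(g)=e^{-\theta n}\sum_{u\in\Sigma^n}p_I(g_u). \tag{4}$$
Taking $I$ to be all nonnegative integers shows that $e^{-\theta n}\sum_u\|g_u\|\le\|g\|$. Therefore
$$\omega(I+n)\le\omega(I). \tag{5}$$

For $g\ne0$, let $L$ be a random length with $\Pr[L=t]=e^{-\theta t}|g|_t/\|g\|$. The first lemma shows that $L$ is not too large.

**Lemma A.2.** *For every $\theta>0$ and every nonzero $g\in\mathcal V$, we have $\mathbb EL\le\max\{4d,\ 256d^2/\theta\}$.*

The second lemma shows that $L$ then has some probability of being small. Fix an integer $k\ge1$, and write $p_j$ for $p_I$ with $I=\{0,\dots,jk-1\}$.

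**Lemma A.3.** *Let $R\ge1$ be an integer. If $p_R(g)\ge\|g\|/2$ for all $g\in\mathcal V$, then $p_d(g)\ge(11R)^{-d}\|g\|$ for all $g\in\mathcal V$.*

*Proof of Proposition A.1.* Take
$$\theta=\frac dT,\qquad k=\Big\lfloor\frac{H+1}d\Big\rfloor,\qquad R=\Big\lceil\frac{512\,dT}k\Big\rceil .$$
Then $k\ge\max\{1,H/(2d)\}$, so $R\le1025\,d^2T/H$.

Lemma A.2 gives $\mathbb EL\le256\,dT$ for every nonzero element of $\mathcal V$. By Markov's inequality, the hypothesis of Lemma A.3 holds.

Now let $|g|_t$ be nondecreasing. Since $dk\le H+1$, we have $p_d(g)\le2H|g|_H$. Keeping only the $\lceil T/d\rceil$ terms of $\|g\|$ that begin at $t=T$ gives $\|g\|\ge(T/d)e^{-d-1}|g|_T$. Thus
$$|g|_T\le 2d\,e^{d+1}\,\frac HT\,(11R)^d\,|g|_H\le(Cd)^{2d}(T/H)^{d-1}|g|_H.\qquad ∎$$

*Proof of Theorem 5.1(a).* Let $\mathcal V$ be the span of all shifts of $\mathbb P$ and $\mathbb Q$. It has dimension at most $d$ and is closed under shifts. Since $|\mathbb P_u|_t=\mathbb P(u)$, and likewise for $\mathbb Q$, each $g\in\mathcal V$ has $|g|_t$ bounded. Each $g\in\mathcal V$ also satisfies $g(w)=\sum_ag(wa)$, so $|g|_t$ is nondecreasing. Apply Proposition A.1 to $g=\mathbb P-\mathbb Q$. ∎

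*Proof of Theorem 5.1(b).* Let $k=T-H$. We may assume $k\ge1$, and then $H\ge2d^2$. Proposition A.1 applies to every element of $\mathcal V$, so $|\cdot|_t$ is a norm on $\mathcal V$ for $t\ge d-1$. Let $B_t$ be its unit ball, and put
$$\gamma(t)=\max_{g\ne0}\frac{|g|_{t+k}}{|g|_t}.$$
The identity $|g|_{t+1}=\sum_a|g_a|_t$ shows that $\gamma$ is nonincreasing.

We claim that
$$\operatorname{vol}B_t\ge\frac{\gamma(t)}d\operatorname{vol}B_{t+k}.$$
Choose $g\in B_t$ with $|g|_{t+k}=\gamma(t)$. Choose a linear functional $\phi$ with $|\phi|\le|\cdot|_{t+k}$ and $\phi(g)=\gamma(t)$. Use $\phi$ as one coordinate, and let $A$ be the volume of the section $B_{t+k}\cap\ker\phi$.

By the Brunn–Minkowski inequality, the central section of a symmetric convex body is the largest among parallel sections. So $\operatorname{vol}B_{t+k}\le2A$. The ball $B_t$ contains the double cone over this section with apexes $\pm g$, which has volume at least $2A\gamma(t)/d$. This proves the claim.

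Apply the claim $d^2$ times, starting at $t_0=H-d^2k\ge H/2$. Comparing with Proposition A.1,
$$\Big(\frac{\gamma(H)}d\Big)^{d^2}\le\frac{\operatorname{vol}B_{t_0}}{\operatorname{vol}B_H}\le\big((Cd)^{2d}2^{d-1}\big)^d .$$
Hence $\gamma(H)\le Cd^3$. ∎

### A.4 Log-loss behavior cloning (Theorem 5.2)

Given the observation–action trajectory, the conditional law of the hidden environment states does not depend on the policy. The conditional expected reward is therefore a fixed function with values in $[0,T]$. It follows that
$$|J_T(\pi^*)-J_T(\hat\pi)|\le T\cdot\mathsf{TV}_T,$$
where distances are taken between $\mathbb P^{\pi^*}$ and $\mathbb P^{\hat\pi}$.

We recall the standard likelihood argument. The environment cancels from the likelihood ratio of $\pi$ against $\pi^*$. The square root of this ratio over $N$ demonstrations has expectation $(1-\mathsf{Hel}_H^2/2)^N$. The maximizer has ratio at least one. Markov's inequality and a union bound over $\Pi$ give $\mathsf{Hel}_H\le\varepsilon$ with probability at least $1-\delta$.

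**Part (a).** Apply Theorem 5.1(a) with total rank $2d$, and use $\mathsf{TV}_H\le\mathsf{Hel}_H$.

**Part (b).** Define the substochastic kernel
$$A(s,s')=\sum_a\sqrt{\pi^*(a\mid s)\,\hat\pi(a\mid s)}\;P(s'\mid s,a).$$
Then $\mathsf{Hel}_t^2=2(1-\rho A^t\mathbf 1)$, which is nondecreasing in $t$.

Let $U$ be the span of the next-state distributions. The rows of $A$ lie in $U$, so $\rho A\in U$ and $UA\subseteq U$. The sequences
$$t\mapsto c+\nu A^t\mathbf 1,\qquad c\in\mathbb R,\ \nu\in U,$$
form a shift-invariant space of bounded sequences, of dimension at most $d+1$. This space contains $t\mapsto\mathsf{Hel}^2_{t+1}$. Proposition A.1, with a one-letter alphabet, gives
$$\mathsf{Hel}_T^2\le(Cd)^{2d+2}(T/H)^d\,\mathsf{Hel}_H^2 .$$
Now use $\mathsf{TV}_T\le\mathsf{Hel}_T$.

**Deterministic experts.** On the support of $\mathbb P^{\pi^*}$, the likelihood ratio $q$ of $\hat\pi$ against $\pi^*$ lies in $[0,1]$. At every length,
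$$\mathsf{TV}=\mathbb E_{\pi^*}[1-q]\le2\,\mathbb E_{\pi^*}[1-\sqrt q]=\mathsf{Hel}^2 .$$
Using this in place of $\mathsf{TV}\le\mathsf{Hel}$ gives both improvements. ∎

### A.5 Proof of lower bounds

Consider a counter that starts at zero and advances with probability $\epsilon$ at each transition. For $1\le k<H$, put
$$F(t)=\Pr[\mathrm{Bin}(t-1,\epsilon)\ge k],\qquad \mu(t)=\sum_{u\le t}F(u).$$
A union bound gives the first inequality below. Keeping only the outcome with exactly $k$ advances gives the second:
$$F(H)\le\binom{H-1}k\epsilon^k,\qquad \mu(T)\ge(1-\epsilon)^{T-1}\binom T{k+1}\epsilon^k. \tag{6}$$

For $\epsilon_0=3k/(2T)\le3/4$, we also have
$$F(H)\le\Gamma^{-k},\qquad\mu(T)\ge T/12. \tag{7}$$
The first inequality is the Chernoff bound. For the second, recall that a binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So $F(t)\ge1/2$ whenever $t-1\ge2T/3$, and there are $\lfloor T/3\rfloor\ge T/6$ such $t\le T$.

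#### A.5.1 Deterministic experts (Theorem 6.1)

Take $k=S-1$ and start in state $1$. Each state $s<S$ moves to $s+1$ with probability $\epsilon$ and otherwise stays put, regardless of the action. State $S$ is absorbing.

Draw an action $\sigma$ uniformly from the two available. The expert plays $\sigma$ at state $S$ and a fixed action elsewhere. The reward is one for playing $\sigma$ at $S$, and zero otherwise. The expert is optimal, with value $\mu(T)$.

The dynamics depend on neither $\sigma$ nor the actions. In all three settings, therefore, the learner has no information about $\sigma$ unless a training episode reaches $S$. If $NF(H)\le1/2$, no episode does so with probability at least $1/2$. On that event, the learner earns $\mu(T)/2$ on average over $\sigma$. So its expected suboptimality is at least $\mu(T)/4$ for some $\sigma$.

Part (b) follows by taking $\epsilon=\epsilon_0$ and using (7).

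For the other parts, define $\epsilon_N$ by $\binom{H-1}k\epsilon_N^k=1/(2N)$. If $\epsilon_N\le\epsilon_0$, then taking $\epsilon=\epsilon_N$ in (6) gives
$$\frac{\mu(T)}4\ge(1-\epsilon_N)^{T-1}\frac{HK}{8SN}.$$

For (a), the bound $\binom{H-1}k\ge(H/S)^k$ implies $\epsilon_N\le1/T$. Hence $(1-\epsilon_N)^{T-1}\ge1/e$.

For (c), if $\epsilon_N\le\epsilon_0$, then $(1-\epsilon_N)^{T-1}\ge e^{-2\epsilon_NT}\ge e^{-3S}$. Otherwise take $\epsilon=\epsilon_0$. Then (6) gives $NF(H)\le1/2$, and (7) gives the lower bound $T/48$. ∎

#### A.5.2 Stochastic experts (Theorem 6.2)

Use the same chain, but give state $S$ two actions: *stay*, and *reset* to state $1$. Let $b=\lfloor T/(2S)\rfloor$, so that $b\ge\max\{1,T/(4S)\}$. Expert $\pi^0$ always stays, and expert $\pi^1$ resets with probability $1/b$. They play the same action at all other states.

Let $r=\mathbf 1\{s=S\}$. The law of the first arrival at $S$ does not depend on the policy. So every policy has value in $[0,\mu(T)]$, and $J_T(\pi^0)=\mu(T)$.

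Choose $\epsilon$ so that $\mu(H)=b/(10N)$. This is possible for large $N$, and $\epsilon\to0$ as $N\to\infty$. In this limit,
$$\mu(t)=(1+o(1))\binom tS\epsilon^{S-1}\qquad(S\le t\le T).$$

Under $\pi^0$, the visits that occur at least $b$ steps after the first arrival have expected number $\mu(T-b)$. Under $\pi^1$, each of these visits is preceded by a reset with probability at least $1-1/e$. Returns after a reset contribute only $O(\epsilon^{2S-2})$. Also,
$$\binom{T-b}S\Big/\binom TS\ge1-\frac{bS}T\ge\frac12,$$
by a union bound for a random $S$-subset of $\{1,\dots,T\}$. So for large $N$,
$$J_T(\pi^0)-J_T(\pi^1)\ge0.3\,\mu(T).$$

Couple the two datasets until the first reset. Their total variation distance is at most $N\mu(H)/b=0.1$. Writing $\mathbb E_i$ for expectation under data from $\pi^i$, we obtain $|\mathbb E_0J_T(\hat\pi)-\mathbb E_1J_T(\hat\pi)|\le0.1\,\mu(T)$. Consequently,
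$$\big[J_T(\pi^0)-\mathbb E_0J_T(\hat\pi)\big]+\big[\mathbb E_1J_T(\hat\pi)-J_T(\pi^1)\big]\ge0.2\,\mu(T).$$

The first bracket is the expected suboptimality on the instance $(\pi^0,r)$. The second is the expected suboptimality on $(\pi^1,1-r)$. One of them is at least
$$0.1\,\mu(T)=(1+o(1))\frac{Kb}{100N},$$
which exceeds $TK/(500SN)$ for large $N$. ∎

#### A.5.3 Finite-memory experts (Theorem 6.3)

The hidden state moves around a cycle of length $2\lfloor S/2\rfloor$, advancing with probability $\epsilon_0$ regardless of the action. The observation is $0$ on the first half of the cycle and $1$ on the second half. The state starts at the beginning of the first half.

The controller counts changes of the observation, up to a maximum of $M-1$. This needs only $M$ memory states, because the parity of the count records the previous observation. It plays action $0$ until the count reaches $M-1$, which takes $k$ advances. From then on it plays $\sigma$, where $\sigma$ is uniform on $\{-1,1\}$.

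The reward for action $a\in\{-1,0,1\}$ is $(1+\sigma a)/2$. The expert's value is $T/2+\mu(T)/2$.

The data reveal $\sigma$ with probability at most $NF(H)$. If they do not, every learner earns $T/2$ on average over $\sigma$. If they do, it earns at most $T$. By (7), the average suboptimality is at least
$$\frac{\mu(T)}2-\frac T2NF(H)\ge\frac T{24}-\frac T{48}=\frac T{48}.\qquad ∎$$

## Appendix B

### B.1 Proof of Lemma 4.1

Let $q_t=\alpha^\top Q^{t-1}\beta$. This is the total weight of the paths $x_1,\dots,x_t$, where a path has weight
$$\alpha(x_1)\,Q(x_1,x_2)\cdots Q(x_{t-1},x_t)\,\beta(x_t).$$

Fix a state $x$. Let $f_a$ be the total weight, without the factor $\beta$, of the paths that reach $x$ for the first time at step $a$ and end there. Count each path of length $t$ once for every visit it makes to $x$. The resulting total weight is
$$\sum_{\substack{a\ge1,\ b,c\ge0\\a+b+c=t}}f_a\,Q^b(x,x)\,(Q^c\beta)(x)\ \le\ \sum_{v=1}^t\ \sum_{a+c=v}f_a\,(Q^c\beta)(x)\ \le\ \sum_{v=1}^tq_v=m_t .$$
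The first inequality uses $Q^b(x,x)\le1$. For the second, the inner sum is the weight of those paths of length $v$ that visit $x$.

Every path of length $t$ makes $t$ visits in total. Summing over the $k$ states therefore gives $t\,q_t\le k\,m_t$. Since $q_t=m_t-m_{t-1}$, for $t>k$ this reads
$$m_t\le\frac t{t-k}\,m_{t-1}=\frac{\binom tk}{\binom{t-1}k}\,m_{t-1}.$$
Multiply these inequalities over $t=H+1,\dots,T$. ∎

### B.2 Proof of Lemma A.2

**Step 1: $L$ cannot concentrate.** Fix $\theta$. By Auerbach's lemma, $\mathcal V$ has a basis $e_1,\dots,e_d$ of unit vectors in which every coordinate of $g$ has absolute value at most $\|g\|$. Hence $\omega(I)\le\sum_ip_I(e_i)$. For pairwise disjoint sets $I_1,I_2,\dots$, this gives
$$\sum_j\omega(I_j)\le\sum_i\|e_i\|=d .$$

Let $I=\{t,\dots,t+\ell-1\}$ with $t\ge1$. The sets $I,\ I-\ell,\ \dots,\ I-\lfloor t/\ell\rfloor\ell$ are disjoint. By (5), each has $\omega$ at least $\omega(I)$. There are more than $t/\ell$ of them, so
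$$\Pr[t\le L<t+\ell]\le\omega(I)\le\frac{d\ell}t. \tag{8}$$

**Step 2: a lower bound on the variance.** Let $m(\theta)$ and $v(\theta)$ be the mean and variance of $L$. We claim that
$$m\ge4d\quad\Longrightarrow\quad v\ge\frac{m^2}{256\,d^2}. \tag{9}$$
Suppose instead that $m\ge4d$ and $\sqrt v<m/(16d)$. By Chebyshev's inequality, the integers within $2\sqrt v$ of $m$ carry probability at least $3/4$. They form an interval that starts at some $t\ge7m/8$ and has length $\ell\le4\sqrt v+1\le m/(2d)$. By (8), its probability is at most $4/7$. This contradiction proves (9).

**Step 3: a differential inequality.** Keep $g$ fixed and vary $\theta$. Since $|g|_t$ is bounded, $m$ is finite and differentiable on $(0,\infty)$, with $m'=-v\le0$.

Suppose $m(\theta_0)\ge4d$. Then $m\ge4d$ on all of $(0,\theta_0]$. On this interval, (9) gives
$$\Big(\frac1m\Big)'=\frac v{m^2}\ge\frac1{256\,d^2}.$$
Integrate from $\theta$ to $\theta_0$, use $1/m(\theta)>0$, and let $\theta\to0$. This yields $m(\theta_0)\le256d^2/\theta_0$. ∎

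### B.3 Proof of Lemma A.3

For $u\in\Sigma^k$, put $A_ug=e^{-\theta k}g_u$. By (4), for every $j\ge0$,
$$p_{j+1}(g)=p_1(g)+\sum_up_j(A_ug),\qquad\sum_u\|A_ug\|\le\|g\|. \tag{10}$$

For $1\le j\le d$, define
$$c_j=\min_{\substack{W\subseteq\mathcal V\\ \dim W=d-j+1}}\ \max_{g\in W,\ \|g\|=1}p_j(g)\ \le\ 1 .$$
The minimum is over linear subspaces and is attained by compactness. In particular, $c_1=\max_{\|g\|=1}p_1(g)$ and $c_d=\min_{\|g\|=1}p_d(g)$.

By (5), $p_R(g)\le Rc_1\|g\|$, so $c_1\ge1/(2R)$. It therefore suffices to prove that
$$c_{j+1}\ge \frac{c_j}{11R}\qquad(1\le j<d).$$

Write $c=c_{j+1}$, and let $W$ attain this minimum. Thus $\dim W=d-j\ge1$, and $p_j\le p_{j+1}\le c\|\cdot\|$ on $W$. We may assume $c<c_j/3$, since otherwise the claim is immediate.

**Step 1: vectors with small $p_j$ are close to $W$.** We show that every $h\in\mathcal V$ satisfies
$$(c_j-3c)\operatorname{dist}(h,W)\le p_j(h)+c\|h\|. \tag{11}$$

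Write $h=w+e$, where $w$ is a nearest point of $W$. We may assume $e\ne0$. The space $W+\mathbb Re$ has dimension $d-j+1$, so it contains a unit vector $w'+ae$, with $w'\in W$, on which $p_j\ge c_j$.

Since $\operatorname{dist}(e,W)=\|e\|$, we have $|a|\,\|e\|\le1$, and hence $\|w'\|\le2$. It follows that $|a|\,p_j(e)\ge c_j-2c$, and therefore
$$p_j(e)\ge(c_j-2c)\|e\|.$$
On the other hand,
$$p_j(e)\le p_j(h)+c\|w\|\le p_j(h)+c\|h\|+c\|e\|.$$
Together these give (11).

**Step 2: $W$ is nearly invariant.** Let $g\in W$ be a unit vector. Sum (11) over $h=A_ug$ and use (10):
$$(c_j-3c)\sum_u\operatorname{dist}(A_ug,W)\le p_{j+1}(g)-p_1(g)+c\le2c-p_1(g).$$
Since $0<c_j-3c\le1$, this implies
$$p_1(g)+\sum_u\operatorname{dist}(A_ug,W)\le\eta:=\frac{2c}{c_j-3c}. \tag{12}$$

**Step 3: a nearly invariant subspace accumulates mass slowly.** Let $b_n=\max_{g\in W,\ \|g\|=1}p_n(g)$, so that $b_0=0$ and $b_n\le1$. For a unit vector $g\in W$, write $A_ug=w_u+e_u$, where $w_u$ is a nearest point of $W$. Then
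$$p_n(A_ug)\le b_n\|w_u\|+\|e_u\|\le b_n\|A_ug\|+2\|e_u\| .$$
Summing over $u$ and using (10) and (12) gives $b_{n+1}\le b_n+2\eta$.

The hypothesis of the lemma gives $b_R\ge1/2$, so $2R\eta\ge1/2$. By the definition of $\eta$, this says $c_j-3c\le8Rc$. Hence
$$c_{j+1}=c\ge\frac{c_j}{8R+3}\ge\frac{c_j}{11R}.\qquad ∎$$
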